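\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf How Symmetric Can a Mirror Statistic Be?\\ A Sharp Trade-off in Sparse Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff and mirror methods replace the number of false discoveries by an observable count. The count is justified by null symmetry or, in the bi-Gaussian mirrors (BGM) of Wu, Yuan and Jiang, by a correction for asymmetry. We determine how accurate such a count can be while it still responds to signals. We work in the linear model with Gaussian noise of known variance $\sigma^2$, conditionally on a standard Gaussian design. The dimension $p$ and the sparsity bound $k$ are powers of $n$, with $k\ll n\ll p$, and $\log(p/k)/\log(n/k)$ has a non-integer limit with integer part $r$. Consider effects of size $t\sigma/\sqrt n$, where $t\to\infty$ exceeds $k/\sqrt n$ by a power of $n$. If $t$ is a constant factor below $\sqrt{2rk}$, the smallest possible worst-case null bias per covariate is $\{k/(t\sqrt n)\}^{(1+o(1))t^2/2}$. If $t$ is a constant factor above $\sqrt{2rk}$, it is exactly zero. The lower bound covers every count to which each covariate contributes at most one. It is attained by uncorrected mirror statistics, although our constructions are not computationally efficient. We also give an example in which self-guiding BGM misses effects of size $o(n^{-1/3})$, contrary to its stated power guarantee.
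\end{abstract}

\section{Introduction}

Selecting variables with a guarantee on the false discovery rate (FDR) is a standard goal in high-dimensional data analysis. In the linear model $\bm Y=\bm X\beta+\sigma\varepsilon$, with $n$ observations and $p$ covariates, it amounts to testing
\[
H_{0j}:\beta_j=0\quad\text{against}\quad H_{1j}:\beta_j\ne0,\qquad j=1,\dots,p .
\]
Write $\mathcal H_1=\{j:\beta_j\neq0\}$. Many procedures compute statistics $M_j$ and select $\widehat{\mathcal H}_1=\{j:M_j>\tau\}$. They choose $\tau$ by comparing $|\widehat{\mathcal H}_1|$ with an observable count that stands in for the number of false selections. Two families of methods justify this count in different ways.

\underline{\bf The Knockoff-Type Methods}. Here the count is $\#\{j:M_j<-\tau\}$, and the null signs are exactly fair. The construction of \cite{BC15} needs at least as many observations as covariates, and that of \cite{CFJL} needs the law of the covariates. For a fixed design with $p>n$, \cite{BC19} screen first and then work in the reduced model. Two known limits concern these particular frameworks. \cite{LF} bound the power of fixed-X knockoffs for certain correlated designs, and \cite{BCS} quantify the effect of a misspecified covariate law.

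\underline{\bf The Mirror-Type Methods}. Gaussian mirrors \citep{Xing} and data splitting \citep{Dai} use the same count without knowing the covariate law. When $p>n$, their symmetry relies on a successful screening step. \cite{WYJ} propose to give up symmetry. Their BGM statistic is $M_j=W_j^{(1)}-\gamma_jW_j^{(2)}$, where the two scores come from independent Gaussian perturbations of the $j$-th covariate. They add to the count the statistics that fall in a window above $\tau$. By their Proposition~2, a suitable window makes the corrected count exactly unbiased. That identity holds given the data, however, so it also counts every true discovery as false. The implemented procedure shortens the window, and thus gives up exactness to gain power.

This paper asks whether that sacrifice is necessary, and how small it can be made by any statistic and any correction. We require accuracy over all $k$-sparse coefficient vectors and measure effects in units of $\sigma/\sqrt n$. Under the Gaussian model and the growth conditions in Assumptions~\ref{a1} and~\ref{a2}, the answer is governed by
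\begin{equation}\label{eps}
\epsilon(t)=\Big(\frac{k}{t\sqrt n}\Big)^{t^2/2},\qquad
r=\Big\lfloor\lim_{n\to\infty}\frac{\log(p/k)}{\log(n/k)}\Big\rfloor .
\end{equation}
For $t\le\sqrt{2rk}$, a null bias of $\epsilon(t)$ per covariate allows effects just above $t$ to be recognized as true discoveries. Effects just below $t$ cannot be, even when there is only one signal. At $t=\sqrt{2rk}$ the trade-off ends, and exact symmetry becomes possible at no further first-order cost. The price of exact symmetry therefore rises with $p$ in steps, located at $p\approx n^r/k^{r-1}$. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Sharp thresholds for $\sqrt n|\beta_j|/\sigma$ under Assumptions~\ref{a1} and~\ref{a2}.}\label{tab}
\medskip
\begin{tabular}{lc}
\hline
Null bias allowed per covariate & Threshold\\
\hline
$\exp\{-\frac12\log p\,\log(n/k^2)\}$, when $k\le n^{1/2-c}$ & $\sqrt{2\log p}$\\
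$\epsilon(t)$ & $t$\\
Any value from $0$ to $\{k/(2rn)\}^{rk/2}$ & $\sqrt{2rk}$\\
\hline
\end{tabular}
\end{table}

Exact symmetry is closely related to similarity of a test. \cite{Wijsman} and \cite{Linnik} construct similar tests from functions that vanish on the null hypothesis, and our exact construction builds on that idea. \cite{Andrews} shows that similarity can destroy power in moment inequality problems. In sparse regression, \cite{Jung} use the Hilbert space of mean functions to bound the variance of estimators with a prescribed bias. The scale $k/\sqrt n$ in \eqref{eps} is, up to a logarithm, the bias scale of debiased estimators and honest confidence intervals \citep{ZZ,CG}. The count $n^r/k^{r-1}$ also governs the refutation of random polynomial systems \citep{HK}. None of these works gives the curve \eqref{eps} or its endpoint.

Section~2 states the lower bound and the matching constructions. Section~3 gives the example for BGM, and Section~4 concludes. The proofs are in the supplementary materials at the end.

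\section{Methodology and theoretical properties}

\subsection{Model setup and counting rules}

Let $\varepsilon\sim N(0,I_n)$ and let $\sigma$ be known, so that we may take $\sigma=1$. Put $x_l=\bm X_{\cdot l}/\sqrt n$ and $\theta=\sqrt n\beta$. Then
\[
\bm Y\sim N(\mu,I_n),\qquad \mu=\sum_{l=1}^p\theta_lx_l .
\]
The symbols $\PP_\theta$ and $\E_\theta$ are conditional on $\bm X$.

\begin{assumption}[Design and dimensions]\label{a1}
The entries of $\bm X$ are independent $N(0,1)$. For a constant $c_0>0$ we have $n^{c_0}\le k\le n^{1-c_0}$, and $\log(p/k)/\log(n/k)\to\rho\in(1,\infty)$, where $\rho$ is not an integer. We set $r=\lfloor\rho\rfloor$.
\end{assumption}

A {\it counting rule} for covariate $j$ is a pair $(S_j,D_j)$ of $[0,1]$-valued functions of $\bm X$, $\bm Y$ and independent random numbers. Here $S_j$ records selection, and $D_j$ is the contribution of $j$ to the estimated number of false discoveries. Define
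\[
B_j(\theta)=\E_\theta(S_j-D_j),\qquad
\mathcal A_j=\sup\{|B_j(\theta)|:\ \|\theta\|_0\le k,\ \theta_j=0\}.
\]
We call $\mathcal A_j$ the {\it null bias}. A useful rule has $B_j(\theta)$ close to one when $\theta_j$ is large.

A mirror statistic gives $S_j=\I\{M_j>\tau\}$ and $D_j=\I\{M_j<-\tau\}$, and null symmetry implies $\mathcal A_j=0$. BGM adds $\I\{\tau\le M_j<\tau/\gamma_j\}$ to $D_j$, which is again a counting rule. The definition places no restriction on the estimator, the perturbations, the weights or the window.

\begin{assumption}[Signal range]\label{a2}
The sequence $t=t_n\to\infty$ satisfies $n^{c_1}k/\sqrt n\le t\le\sqrt{2rk}$ for a constant $c_1>0$.
\end{assumption}

The endpoint $t=\sqrt{2rk}$ always satisfies this assumption. Below, $\xi\in(0,1)$ is an arbitrary fixed margin, and $c>0$ depends only on $c_0,c_1,\rho$ and $\xi$.

\subsection{A lower bound for all counting rules}

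\begin{theorem}\label{lower}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, and let $s=o(k)$. With probability tending to one, $\bm X$ has the following property. For every $j$ and every counting rule with $\mathcal A_j\le\epsilon(t)$,
\[
|B_j(\theta)|\le e^{-ct^2}\qquad\text{whenever }\ \|\theta\|_0\le s\ \text{ and }\ |\theta_j|\le(1-\xi)t .
\]
\end{theorem}

Suppose that all $p$ rules are this accurate and that all signals lie below $(1-\xi)t$. Since $p\,\epsilon(t)\to0$, the theorem gives $\E_\theta\sum_jD_j=\E_\theta\sum_jS_j+o(|\mathcal H_1|\vee1)$. On average, the count then declares essentially every discovery false. The price depends on the sparsity $k$ that the rule guards against, however sparse the truth may be.

The next result treats data-dependent cutoffs and random designs. Let $M^{(j)}$ be the vector $M=(M_1,\dots,M_p)$ with the sign of $M_j$ reversed.

\begin{corollary}\label{cor}
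Suppose Assumption~\ref{a1} holds, $\|\theta\|_0=o(k)$, and $\|\theta\|_\infty\le(1-\xi)\sqrt{2rk}$.

(a) Suppose that, given $\bm X$, the vectors $M$ and $M^{(j)}$ have the same law under every $k$-sparse parameter satisfying $H_{0j}$, for every $j$. Fix $q\in(0,1)$ and let $\tau\in(0,\infty]$ be any data-dependent cutoff with $\#\{j:M_j<-\tau\}\le q\,(\#\{j:M_j>\tau\}\vee1)$. If $|\mathcal H_1|\to\infty$, the power $\E|\widehat{\mathcal H}_1\cap\mathcal H_1|/|\mathcal H_1|$ at $\theta$ tends to zero.

(b) Let the rows of $\bm X$ instead be independent $N(0,\Sigma)$. Suppose that $S_j-D_j$ has unconditional mean zero under every $k$-sparse parameter satisfying $H_{0j}$ and every $\Sigma$ in some open neighborhood of $I_p$. Then its unconditional mean at $(\theta,I_p)$ tends to zero.
\end{corollary}

Part (a) applies to any extension of fixed-X knockoffs to $p>n$ that keeps the sign-flip property. In part (b), the neighborhood may be arbitrarily small. By contrast, if $\Sigma=I_p$ is known, the model-X statistic $|\bm X_{\cdot j}^\top\bm Y|-|\widetilde{\bm X}_{\cdot j}^\top\bm Y|$ is exactly symmetric. It is positive with probability tending to one at a single signal with $\theta_j\to\infty$.

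\subsection{Mirror statistics that attain the bound}

We perturb the response, using the Gaussian splitting of \cite{RY}. For a small constant $\eta>0$ and an independent $\zeta\sim N(0,I_n)$, let
\begin{equation}\label{split}
U=\bm Y-\zeta/\eta,\qquad V=\bm Y+\eta\zeta .
\end{equation}
These are independent, with mean $\mu$ and coordinate variances $\sigma_U^2=1+\eta^{-2}$ and $\sigma_V^2=1+\eta^2$. Let $\widehat\theta$ be the best $k$-sparse least squares fit to $U$. Given $j$, choose a set $\widehat T\not\ni j$ of size $k$ that contains ${\rm supp}(\widehat\theta)\setminus\{j\}$. Let $P_T^\perp$ project onto the orthogonal complement of $\{x_l:l\in T\}$, and put $u_T=P_T^\perp x_j/\|P_T^\perp x_j\|$. The score is
\begin{equation}\label{score}
f_d\big(u_{\widehat T}^\top V/\sigma_V\big).
\end{equation}
The function $f_d$, given by Lemma~\ref{oned} below, is a threshold indicator adjusted so that its first $d$ Gaussian moments vanish. To {\it round} a score $y\in[-1,1]$ means to output ${\rm sign}(y)$ with probability $|y|$, and $0$ otherwise.

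\begin{theorem}\label{upper}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. With probability tending to one, $\bm X$ admits statistics $M_1,\dots,M_p\in\{-1,0,1\}$ such that, for every $j$ and every $k$-sparse $\theta$:

(i) if $\theta_j=0$, then $|\PP_\theta(M_j=1)-\PP_\theta(M_j=-1)|\le\epsilon(t)$;

(ii) if $\theta_j=0$, then $\PP_\theta(M_j\ne0)\le e^{-ct^2}$;

(iii) if $|\theta_j|\ge(1+\xi)t$, then $\PP_\theta(M_j=1)\ge1-e^{-ct^2}$.

\noindent If $t^2/\log p\to\infty$, they can be chosen so that, in addition, the laws of $M$ and $M^{(j)}$ are within $\epsilon(t)$ in total variation whenever $\theta_j=0$.
\end{theorem}

Thus the uncorrected mirror count attains the bound of Theorem~\ref{lower}, and no window can improve the threshold. At the endpoint, a second Gaussian perturbation removes the remaining asymmetry.

\begin{theorem}\label{exact}
Suppose Assumption~\ref{a1} holds and $t=\sqrt{2rk}$. With probability tending to one, $\bm X$ admits statistics $M_j\in\{-1,0,1\}$ that satisfy (ii) and (iii), and for which $\PP_\theta(M_j=1)=\PP_\theta(M_j=-1)$ for every $k$-sparse $\theta$ with $\theta_j=0$.
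\end{theorem}

The constant $2r$ has two sources. Each of $k$ nuisance columns can imitate $r$ derivatives in the direction $x_j$, so a small null bias forces about $rk$ derivatives of $B_j$ to be nearly zero. A bounded statistic whose mean has $d$ vanishing derivatives cannot respond to shifts much below $\sqrt{2d}$.

\section{An example for the self-guiding procedure}

Our results do not use Theorems~1 and~2 of \cite{WYJ}. Their Theorem~2 asserts that the power tends to one whenever the smallest effect dominates the sup-norm estimation error $\delta_{n,p}$. The following example shows that a stronger condition is needed. Recall that their procedure uses $W_j^{(m)}=4|\widehat\beta^+_{j(m)}\widehat\beta^-_{j(m)}|$, where $\widehat\beta^\pm_{j(m)}$ are the fitted coefficients of $\bm X_{\cdot j}\pm\zeta_j^{(m)}$, and $\gamma_j=(1+|\widehat\beta_j|)^{-\kappa}$.

\begin{proposition}\label{bgm}
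Let $p=n/2$, $\bm X^\top\bm X=nI_p$ and $\sigma=1$, and let all fits be by least squares. Let half of the coefficients be zero and the rest equal $b_n$, where $\sqrt{\log n/n}\ll b_n\ll n^{-1/3}$. Then Assumptions~1, 2 and~4 of \cite{WYJ} hold with $\delta_{n,p}=\sqrt{\log n/n}$. Nevertheless, for every fixed $\kappa\ge1$ and $q\in(0,1)$, the power of self-guiding BGM tends to zero.
\end{proposition}

The signal enters both scores and nearly cancels. What remains is of order $b_n^3$, against perturbation noise of order $1/n$.

\section{Concluding remarks}

For sparse regression with a standard Gaussian design, we have found the trade-off between the accuracy of a false discovery count and the effect size that it can recognize. At the usual scale $\sqrt{\log p/n}$ some bias is unavoidable, but for $k\le n^{1/2-c}$ it can be smaller than every power of $n$. The lower bound concerns two-sided accuracy. It does not restrict deliberately conservative counts, so it is not a lower bound for FDR control as such.

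Theorem~\ref{lower} also applies when $\sigma$ is unknown, whereas our constructions use $\sigma$ and $k$ and involve exhaustive search. We have not treated integer $\rho$ or correlated designs. We also leave open whether the exact symmetry of Theorem~\ref{exact} can be made joint at the same threshold.

\section*{Supplementary materials}

\subsection*{S.1\quad Preliminaries}

Throughout, $n$ is large and $Z$ is a standard Gaussian vector. The constants $c,C>0$ may change from line to line and may depend on $c_0,c_1,\rho,\xi$ and $\eta$. Let $\mathcal N_j(m)$ be the set of linear combinations of at most $m$ columns other than $x_j$, and let $x_R$ be the matrix of columns indexed by $R$. With probability tending to one,
\begin{gather}
\|x_R^\top x_R-I\|_{\rm op}\le C\sqrt{k\log p/n}\quad\text{for all }|R|\le3k,\label{rip}\\
\text{for every $j$, each unit vector equals }\textstyle\sum_{l\ne j}a_lx_l\text{ with }\sum_l|a_l|\le n.\label{span}
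\end{gather}
Both follow from the usual tail bounds for the extreme singular values of a Gaussian matrix. For \eqref{span}, apply them to two disjoint groups of $2n$ columns.

We identify a vector $v$ with the linear form $w\mapsto v^\top w$, so that products of vectors are homogeneous polynomials. Let $\mathcal P_m$ be the space of forms of degree $m$, with the inner product of symmetric tensors and the norm $[\,\cdot\,]$. Then $\langle Q,v^m\rangle=Q(v)$ and $[QR]\le[Q][R]$. Define $z^{\diamond m}\in\mathcal P_m$ by $z^{\diamond m}(w)=\|w\|^m{\rm He}_m(z^\top w/\|w\|)$, where ${\rm He}_m$ is the monic Hermite polynomial for $N(0,1)$. For $Q\in\mathcal P_m$ and a standard complex Gaussian vector $\Gamma$,
\begin{equation}\label{wick}
\E\langle Q,(v+Z)^{\diamond m}\rangle=Q(v),\qquad
\E\langle Q,Z^{\diamond m}\rangle^2=\E|Q(\Gamma)|^2=m!\,[Q]^2 .
\end{equation}
By hypercontractivity, a polynomial of degree at most $m$ in $Z$ satisfies $\|\cdot\|_\ell\le\ell^{m/2}\|\cdot\|_2$ for $\ell\ge2$. See \cite{Janson} for these facts.

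We also use a case of the reverse hypercontractive inequality of \cite{Borell}. Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le1/2$. For $g\ge0$,
\begin{equation}\label{rev}
\E\big[1/\E\{g(Z')\mid Z\}\big]\le\big\{\E\sqrt{g(Z')}\big\}^{-2}.
\end{equation}

The next lemma expresses the restricted range property of weighted polynomials \citep{MS}. We include a proof.

\begin{lemma}\label{oned}
Fix $\eta\in(0,1)$, let $d$ be large, and let $Z_1\sim N(0,1)$.

(a) If $|y|\le(1-\eta)\sqrt{2d}$, there is a polynomial $P$ of degree below $d$ with $\E|e^{yZ_1-y^2/2}-P(Z_1)|\le e^{-cd}$ and $\E P(Z_1)^2\le2e^{4d}$.

(b) There is a function $f_d$ with $f_d(z)=1$ for $|z|>(1+\eta)\sqrt{2d}$ and $|f_d(z)|\le e^{-cd}$ otherwise, such that $\E f_d(Z_1)Z_1^m=0$ for $0\le m<d$.
\end{lemma}

\noindent{\it Proof.} Let $\psi_m(z)=(2^mm!\sqrt\pi)^{-1/2}H_m(z)e^{-z^2/2}$ be the orthonormal Hermite functions. They satisfy $|\psi_m|\le1$ and $\int z^2\psi_m^2=m+1/2$. Cauchy--Schwarz then gives $\int|\psi_m|\le C\sqrt{m+1}$.

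(a) The generating function of the $H_m$ gives
\[
e^{-(z-y)^2/2}=\pi^{1/4}\sum_{m\ge0}a_m\psi_m(z),\qquad a_m=e^{-y^2/4}(y/\sqrt2)^m/\sqrt{m!}.
\]
The $a_m^2$ are Poisson probabilities with mean $y^2/2$. Hence $a_m^2\le\exp\{-(\sqrt m-|y|/\sqrt2)^2\}\le e^{-\eta^2m}$ for $m\ge d$. Truncating the series proves the first claim, with $P(z)=e^{-y^2/4}\sum_{m<d}H_m(z)(y/2)^m/m!$. Taking absolute values in the generating function gives $|P(z)|\le e^{|yz|}$, which proves the second.

(b) Put $z_0=(1+\eta)\sqrt{2d}$, and choose $v>0$ with $(1+\eta)^2\tanh v>v$. Mehler's formula gives
\[
\sum_{m<d}\psi_m(z)^2\le e^{2vd}\sum_{m\geq0}e^{-2vm}\psi_m(z)^2= C\exp(2vd-z^2\tanh v).
\]
Let $g=Pe^{-z^2/2}$ with $\deg P<d$. Its coefficients in $\psi_0,\dots,\psi_{d-1}$ are at most $\int|g|$ in absolute value. It follows that $\int_{|z|>z_0}|g|\le e^{-cd}\int_{|z|\le z_0}|g|$. By the Hahn--Banach theorem, there is $w$ with $|w|\le e^{-cd}$ and $\int_{|z|>z_0}g=\int_{|z|\le z_0}wg$ for all such $g$. Set $f_d=-w$ on $[-z_0,z_0]$. \eop

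Expanding $f_d$ in Hermite polynomials, we obtain
\begin{equation}\label{fd}
\E f_d(y+Z_1)=\sum_{m\ge d}f_{d,m}\,y^m/\sqrt{m!},\qquad |f_{d,m}|\le1 .
\end{equation}

\subsection*{S.2\quad Proof of Theorem~\ref{lower}}

Put $\epsilon=\epsilon(t)$ and $d=\lceil(1-\xi)t^2/2\rceil$. Assumption~\ref{a2} gives
\begin{equation}\label{par}
d\to\infty,\qquad k^2/n\le d,\qquad \log(1/\epsilon)=O(d\log n),\qquad \epsilon\,(nd/k^2)^{d/2}\le n^{-\xi c_1d}.
\end{equation}
Let $\eta>0$ be a small constant. We write $A\lesssim B$ if $A\le n^{C'\eta d}B$ for large $n$, where $C'$ does not depend on $\eta$. This notation absorbs factors $C^d$, $p^{C}$ and $\epsilon^{-2\eta}$.

Fix $j$, the rule and $\theta$. Put $u=x_j/\|x_j\|$, $\mu_0=\sum_{l\ne j}\theta_lx_l$, $\phi(y)=\E(S_j-D_j\mid\bm Y=y)$ and $F(\mu)=\E\phi(\mu+Z)$. Then $|\phi|\le1$, and $|F|\le\epsilon$ on $\mathcal N_j(k)$. For $Q\in\mathcal P_m$, let
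\[
\Lambda(Q)=Q(\partial)F(\mu_0)=\E\{\phi(\mu_0+Z)\langle Q,Z^{\diamond m}\rangle\}.
\]
By \eqref{wick}, $|\Lambda(Q)|\le\sqrt{m!}\,[Q]$. We will show that
\begin{equation}\label{goal}
|\Lambda(u^m)|\le\sqrt{m!}\;n^{-cd}\qquad(0\le m<d).
\end{equation}
The design events used below involve neither the rule nor $\theta$.

\medskip\noindent{\it Step 1: derivatives along null directions.}
Let $v$ be a random vector with finitely many values, all in $\mathcal N_j(k-s)$. Let $v'$ be an independent copy, and put $\chi=(\E e^{v^\top v'})^{1/2}\ge1$. We claim that
\begin{equation}\label{taylor}
|\Lambda(\E v^m)|/m!\lesssim\epsilon\chi\qquad(m<d).
\end{equation}
Consider the entire function
\[
z\mapsto\E F(\mu_0+zv)=\E\big\{\phi(\mu_0+Z)\,e^{zv^\top Z-z^2\|v\|^2/2}\big\}.
\]
Its modulus is at most $\epsilon$ on the real axis. By Cauchy--Schwarz in $Z$, its squared modulus is at most $\E e^{|z|^2v^\top v'}=\sum_i|z|^{2i}[\E v^i]^2/i!$, which is at most $\chi^2$ on the unit disc. In each half-disc, the harmonic measure of the arc seen from $|z|=\eta$ is at most $(4/\pi)\arctan\eta\le2\eta$. The two-constants theorem therefore bounds the function by $\epsilon^{1-2\eta}\chi$ on $|z|=\eta$. Cauchy's estimate gives \eqref{taylor}.

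\medskip\noindent{\it Step 2: approximating $u^m$ with few columns.}
Let $\nu=r$ if $d\ge k/4$, and let $\nu=1$ otherwise. Choose a bounded function $g$ with $\E g(Z_1)Z_1^i=0$ for $i<\nu$ and $\E g(Z_1)Z_1^\nu=1$. For $\nu=1$, take $g=\sqrt{\pi/2}\,{\rm sign}$. Given $x_j$, the forms
\[
y_l=g(\sqrt n\,u^\top x_l)\,(\sqrt n\,x_l)^\nu\qquad(l\ne j)
\]
are independent and identically distributed with mean $u^\nu$. Let $G_i$ and $\bar G_i$ be the averages of $\prod_{l\in J}y_l$ and of $\prod_{l\in J}(y_l-u^\nu)$ over the $i$-element sets $J\not\ni j$.

For $w\in\mathbb C^n$, the terms of $\bar G_i(w)$ are orthogonal, so $\E|\bar G_i(w)|^2\le\binom{p-1}{i}^{-1}(C\|w\|^{2\nu})^i$. We use \eqref{wick} and $\E\|\Gamma\|^{2m}/m!=\binom{n+m-1}{m}$ to obtain
\[
\E[\bar G_i]^2\le\{C(i/p)(n/i)^\nu\}^i\qquad(1\le i\le d).
\]
Put $i_0=\lceil\eta d\rceil$. For $i\ge i_0$, the expression in braces is at most $Cn/p$ when $d<k/4$, and at most $C(k/p)(n/k)^r$ otherwise. Both are at most $n^{-c}$, because $\rho>r\geq1$. Since $i_0\to\infty$, Markov's inequality and a union bound show that, with probability tending to one,
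\begin{equation}\label{Gbar}
[\bar G_i]\le n^{-ci}\qquad\text{for all $j$ and all }i_0\le i\le d .
\end{equation}

Fix $m<d$ and put $a_0=\lfloor m/\nu\rfloor$. For indeterminates $y$ and $z$,
\[
z^{a_0}=\sum_{i=0}^{a_0}\binom{a_0}{i}y^{a_0-i}(z-y)^i .
\]
Expand the terms with $i<i_0$ in powers of $y$ and $z$, and the other terms in powers of $y-z$ and $z$. In each group, the absolute values of the coefficients sum to at most $3^{a_0}$. Now apply the linear map $y^az^{a_0-a}\mapsto G_au^{m-\nu a}$, which sends $(y-z)^iz^{a_0-i}$ to $\bar G_iu^{m-\nu i}$. Use \eqref{span} for the factors $u$ in the first group, and \eqref{Gbar} in the second. This gives
\begin{equation}\label{reduce}
|\Lambda(u^m)|\le3^d\max n^b\,|\Lambda(G_ax_{l_1}\cdots x_{l_b})|+3^d\sqrt{m!}\,n^{-ci_0}.
\end{equation}
The maximum is over $\nu a+b=m$ with $0\le b\le\nu i_0\le2r\eta d$, and over $l_1,\dots,l_b\ne j$.

\medskip\noindent{\it Step 3: the main terms.}
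We show that each term in the maximum satisfies
\begin{equation}\label{main}
|\Lambda(G_ax_{l_1}\cdots x_{l_b})|\lesssim\epsilon\,(d\sqrt n/k)^{\nu a}.
\end{equation}
Let $\omega_1,\omega_2,\dots$ be independent fair signs.

Suppose first that $d\ge k/4$. For a set $J\not\ni j$ of size $a$, let $v_1,\dots,v_m$ consist of $r$ copies of each $x_l$ with $l\in J$, together with $x_{l_1}/n^2,\dots,x_{l_b}/n^2$. By polarization,
\[
v_1\cdots v_m=\frac1{m!}\,\E\Big\{\omega_1\cdots\omega_m\Big(\sum_i\omega_iv_i\Big)^m\Big\}.
\]
Each vector $\sum_i\omega_iv_i$ uses at most $a+b\le d/r+2r\eta d\le k-s$ columns, provided $\eta$ is small. By \eqref{rip}, its squared norm is at most $Ck\le Cd$. Applying \eqref{taylor} to each of these vectors gives $|\Lambda(v_1\cdots v_m)|\lesssim\epsilon$. Averaging over $J$ bounds the left side of \eqref{main} by $\epsilon n^{ra/2}$ in the sense of $\lesssim$. This proves \eqref{main}, since $d/k\geq1/4$.

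Suppose now that $d<k/4$. For $0\le N\le k/2$, let $J,J'$ be independent uniform $N$-element sets not containing $j$, and put
\[
\mu_J=\sum_{l\in J}{\rm sign}(u^\top x_l)\,x_l=\sqrt{2/(\pi n)}\sum_{l\in J}y_l .
\]
We first bound $\E\exp(\mu_J^\top\mu_{J'})$, averaging over the design as well. Given $u,J,J'$, the components along $u$ and orthogonal to $u$ are independent.
\begin{itemize}
\item The components along $u$ contribute at most $N\sum_{l\in J\cup J'}(u^\top x_l)^2$ to the inner product. Its exponential moment is at most $(1-2N/n)^{-N}$.
\item The orthogonal components contribute $N/n$ times a sum of $n-1$ independent products of standard normals with correlation $|J\cap J'|/N$. Its exponential moment is at most $(1-2|J\cap J'|/n-N^2/n^2)^{-n/2}\le\exp(2|J\cap J'|+N^2/n)$.
\end{itemize}
Comparison with sampling with replacement gives $\E e^{2|J\cap J'|}\le e^{CN^2/p}$. The overall expectation is thus at most $e^{Ck^2/n}\le e^{Cd}$. By Markov's inequality, with probability tending to one the design satisfies
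\begin{equation}\label{chi}
\E_{J,J'}\exp(\mu_J^\top\mu_{J'})\le p^3e^{Cd}\qquad\text{for all $j$ and all }N\le k/2 .
\end{equation}

Put $v_\omega=n^{-2}\sum_{i\le b}\omega_ix_{l_i}$ and
\[
\Phi(N)=\frac1{m!}\,\E_\omega\big\{\omega_1\cdots\omega_b\,\Lambda\big(\E_J(\mu_J+v_\omega)^m\big)\big\}.
\]
The vector $\mu_J+v_\omega$ lies in $\mathcal N_j(k-s)$. Adding $v_\omega$ to both vectors in \eqref{chi} changes their inner product by at most one. Hence \eqref{taylor} gives $|\Phi(N)|\lesssim\epsilon$.

The probability that $J$ contains $i$ given columns is $\binom Ni/\binom{p-1}{i}$. So $\E_J\mu_J^{i}$ is a polynomial in $N$ of degree at most $i$, and its coefficient of $N^i$ is $\{2/(\pi n)\}^{i/2}G_i$. The average over $\omega$ removes all terms of degree below $b$ in $v_\omega$. Therefore $\Phi$ is a polynomial of degree at most $a$, and its $a$-th finite difference with step $h$ equals
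\[
h^a\{2/(\pi n)\}^{a/2}\,n^{-2b}\,\Lambda(G_ax_{l_1}\cdots x_{l_b}).
\]
Take $h=\lfloor k/(2d)\rfloor\ge k/(4d)$. The difference is at most $2^a\max_{N\le k/2}|\Phi(N)|$ in absolute value, which proves \eqref{main}.

\medskip\noindent{\it Step 4: conclusion.}
Since $nd/k^2\ge1$ and $d^m/m!\le e^d$,
\[
(d\sqrt n/k)^{\nu a}/\sqrt{m!}\le e^{d/2}(nd/k^2)^{d/2}.
\]
Combining \eqref{par}, \eqref{reduce} and \eqref{main}, and taking $\eta$ small, proves \eqref{goal}.

Put $y=\theta_j\|x_j\|$, so that $|y|\le(1-\xi/3)\sqrt{2d}$. We have $B_j(\theta)=\E\{\phi(\mu_0+Z)e^{yu^\top Z-y^2/2}\}$. Replace the exponential by the polynomial of Lemma~\ref{oned}(a), and expand that polynomial in the basis ${\rm He}_m/\sqrt{m!}$. This gives
\[
|B_j(\theta)|\le e^{-cd}+\sqrt2\,e^{2d}\Big\{\sum_{m<d}\Lambda(u^m)^2/m!\Big\}^{1/2}\le e^{-ct^2}.
\]
\eop

\subsection*{S.3\quad Proof of Corollary~\ref{cor}}

(a) For every Borel set $A$, the rule $(\I\{M\in A\},\I\{M^{(j)}\in A\})$ has zero null bias. Apply Theorem~\ref{lower} with $t=\sqrt{2rk}$. On its design event, reversing one non-null sign changes the law of $M$ by at most $e^{-ck}$ in total variation. Hence $M$ is within $ke^{-ck}$ of a vector with the same magnitudes and independent fair signs.

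For the latter vector, order the entries by decreasing magnitude. If $R\ge1$ variables are selected, then for some $m\ge R$ at least a fraction $1/(1+q)>1/2$ of the first $m$ signs are positive. The strong law of large numbers gives $R=O_P(1)$, so the power tends to zero.

(b) Replace $(\bm X,\bm Y)$ in the rule by $(O\bm X,O\bm Y)$, where $O$ is an independent uniform $n\times n$ orthogonal matrix. This leaves the unconditional means unchanged, and makes each conditional mean $B_j(\vartheta)$ a function of $\bm X^\top\bm X$. That statistic is complete, because the natural parameter $\Sigma^{-1}$ ranges over an open set. So $B_j(\vartheta)=0$ almost surely for each $k$-sparse null $\vartheta$. Using a countable dense set of such $\vartheta$ and continuity, we get $\mathcal A_j=0$ almost surely. Apply Theorem~\ref{lower} and average over $\bm X$. \eop

\subsection*{S.4\quad Proof of Theorem~\ref{upper}}

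Take $\eta=\xi/10$, $d_0=\lceil(1+\eta)t^2/2\rceil$ and $\Delta=k\log p/\sqrt n=o(t)$. By the least squares inequality, the prediction error of $\widehat\theta$ is at most twice the largest projection of $U-\mu$ onto the span of $2k$ columns. A chi-square tail bound, a union bound and \eqref{rip} show that the event
\[
\mathcal E=\{\|\widehat\theta-\theta\|\le C\sqrt{k\log p}\}
\]
has probability at least $1-p^{-rk}$ for every $k$-sparse $\theta$. Now
\[
P_{\widehat T}^\perp\mu=\theta_jP_{\widehat T}^\perp x_j+P_{\widehat T}^\perp\sum_{l\ne j}(\theta_l-\widehat\theta_l)x_l .
\]
On $\mathcal E$, the last vector has norm at most $C\sqrt{k\log p}$ and lies in $\mathcal N_j(2k)$. So \eqref{rip} gives, uniformly on $\mathcal E$,
\begin{equation}\label{loc}
u_{\widehat T}^\top\mu=\{1+o(1)\}\theta_j+O(\Delta),\qquad
\|P_{\widehat T}^\perp\mu\|^2\le C(\widehat\theta_j^{\,2}+k\log p).
\end{equation}

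Let $M_j$ be the rounded score \eqref{score} with $d=d_0$. Given $U$, the argument of $f_{d_0}$ is $N(u_{\widehat T}^\top\mu/\sigma_V,1)$. If $\theta_j=0$, then \eqref{fd} gives
\[
\E_\theta|\E_\theta(M_j\mid U)|\le p^{-rk}+2(C\Delta^2/d_0)^{d_0/2}\le p^{-rk}+\epsilon(t)^{1+\eta+o(1)}\le\epsilon(t).
\]
Here we used Assumption~\ref{a2} and $\epsilon(t)\ge n^{-rk/2}$. This proves (i). On $\mathcal E$, the mean $u_{\widehat T}^\top\mu/\sigma_V$ is $o(t)$ if $\theta_j=0$. If $|\theta_j|\ge(1+\xi)t$, its absolute value exceeds $(1+\eta)\sqrt{2d_0}+ct$. Gaussian tail bounds and Lemma~\ref{oned}(b) give (ii) and (iii).

For the joint statement, let $\widetilde\theta_j=\widehat\theta_j+x_j^\top(U-\sum_l\widehat\theta_lx_l)$. On $\mathcal E$ we have $\widetilde\theta_j-\theta_j=x_j^\top(U-\mu)+O(\Delta)$. Since $t^2/\log p\to\infty$, it follows that $\|\widetilde\theta-\theta\|_\infty\le t/3$ with probability at least $1-e^{-ct^2}$. Let $R$ be the union of ${\rm supp}(\widehat\theta)$ and the indices of the $k$ largest $|\widetilde\theta_j|$. With the same probability, $R$ contains every $j$ with $|\theta_j|\ge t$.

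Regress $V$ on $x_R$. Given $U$, the coefficients are Gaussian with covariance $\sigma_V^2(x_R^\top x_R)^{-1}\preceq\sigma_V^4I$. On $\mathcal E$ their mean is within $C\Delta$ of $\theta_R$, by \eqref{rip} and $\|\theta_{R^c}\|\le\|\widehat\theta-\theta\|$. Add independent Gaussian noise to make the covariance $\sigma_V^4I$, divide by $\sigma_V^2$, apply $f_{d_0}$ to each coordinate, and round independently. Put $M_j=0$ for $j\notin R$.

The preceding bounds apply to these statistics. They are independent given $U$, so the distance between the laws of $M$ and $M^{(j)}$ is at most $\E_\theta|\E_\theta(M_j\mid U)|$. This is at most $\epsilon(t)$ when $\theta_j=0$. \eop

\subsection*{S.5\quad Proof of Theorem~\ref{exact}}

We keep the notation of Section~S.4, so that now $d_0=\lceil(1+\eta)rk\rceil$, and we put $L=\lceil\log p\rceil$. We first show that high powers of $u_T$ agree on the null set with forms of very small norm.

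\begin{lemma}\label{proj}
With probability tending to one, the following holds for all $j$, all $T\not\ni j$ of size $k$, and all $m\ge d_0$. There is $R_{T,m}\in\mathcal P_m$, depending on its argument only through $P_T^\perp$, such that $[R_{T,m}]\le n^{-cm}$ and $R_{T,m}(\mu)=(u_T^\top\mu)^m$ for every $\mu\in\mathcal N_j(k)$.
\end{lemma}

\noindent{\it Proof.} Write $d=d_0$ and condition on the columns other than $x_j$. We work with forms on the range of $P_T^\perp$, which has dimension $N=n-k$. On this space, $Z=\sqrt nP_T^\perp x_j$ is standard Gaussian. Let $\Pi$ be the orthogonal projection onto
\[
\mathcal S={\rm span}\{(P_T^\perp\mu)^d:\mu\in\mathcal N_j(k)\}.
\]
Then $R=\Pi u_T^d$ agrees with $u_T^d$ on $\mathcal N_j(k)$. It suffices to show that $[R]\le n^{-cd}$. Indeed, with $a=\lfloor m/d\rfloor\geq m/(2d)$, we can then take $R_{T,m}=R^au_T^{m-ad}$.

The space $\mathcal S$ lies in the span of the products of $d$ projected columns of which at most $k$ are distinct. In such a product, call a column heavy if its multiplicity exceeds $r$. The total multiplicity $H$ of the heavy columns is at least $d-rk\ge\eta k$, and there are at most $H/(r+1)$ of them. So there are at most $2^H\{e(r+1)p/H\}^{H/(r+1)}$ possible heavy factors of degree $H$. The remaining factor lies in $\mathcal P_{d-H}$, whose dimension is at most $(d/N)^H\dim\mathcal P_d$. Since $\rho<r+1$,
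\[
\varpi:=\frac{\dim\mathcal S}{\dim\mathcal P_d}\le\sum_{H\ge\eta k}\Big\{C\Big(\frac pk\Big)^{1/(r+1)}\frac kn\Big\}^H\le n^{-cd}.
\]

The Hermite expansion of a power is $Z^d=\sum_{i\le d/2}\binom d{2i}Q_iZ^{\diamond(d-2i)}$, where $Q_i=\E Z^{2i}$. For an independent copy $Z'$, we have $[Q_i]^2=\E(Z^\top Z')^{2i}\le(2dN)^i$. Put $l=d-2i$. The map $Q\mapsto\Pi(Q_iQ)$ on $\mathcal P_l$ has operator norm at most $[Q_i]$. Its rank is at most
\[
(\dim\mathcal S\,\dim\mathcal P_l)^{1/2}\le\sqrt\varpi\,(2N)^{d-i}/\sqrt{d!\,l!}.
\]
By \eqref{wick} and $d!/l!\ge(d/e)^{2i}$,
\[
\E[\Pi(Q_iZ^{\diamond l})]^2\le\sqrt\varpi\,(2N)^d\,d^i\sqrt{l!/d!}\le\sqrt\varpi\,(2N)^de^i .
\]
Hence $\E[\Pi Z^d]^2\le(CN)^d\sqrt\varpi$.

The variable $[\Pi Z^d]^2$ is a sum of squares of polynomials of degree at most $d$. By hypercontractivity, its norm of order $3L$ is at most $(6L)^d$ times its mean. It therefore exceeds $(6eL)^d$ times its mean with probability at most $e^{-3Ld}\le p^{-3k}$. Also, $\|Z\|^2\ge N/2$ except with probability $e^{-cn}$. Outside these events, $[R]^2\le(CL)^d\sqrt\varpi\le n^{-cd}$. A union bound over the at most $p^{k+1}$ pairs $(j,T)$ completes the proof. \eop

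\noindent{\it Step 1: an exact but unbounded correction.}
Fix $j$. Let $W=V+(4\sigma_U^2-\sigma_V^2)^{1/2}\zeta'$, where $\zeta'$ is a second independent standard Gaussian vector. Then $W\sim N(\mu,4\sigma_U^2I)$, and $(V,W)$ is independent of $U$. For an index $i=(T,d)$ with $d\ge d_0$, define
\[
g_i(V)=f_d(u_T^\top V/\sigma_V),\qquad
h_i(W)=\sum_{m\ge d}\frac{f_{d,m}}{\sqrt{m!}}\Big(\frac{2\sigma_U}{\sigma_V}\Big)^m\Big\langle R_{T,m},\Big(\frac W{2\sigma_U}\Big)^{\diamond m}\Big\rangle .
\]
At $\mu=0$, hypercontractivity and Lemma~\ref{proj} give $\|h_i(W)\|_{8L}\le\sum_{m\ge d}(C\sqrt L\,n^{-c})^m\le n^{-cd}$. The function $h_i$ depends only on $P_T^\perp W$. So a change of measure and Cauchy--Schwarz give, for every $\theta$,
\begin{equation}\label{hmom}
\E_\theta|h_i(W)|^{4L}\le n^{-cLd}\exp(\|P_T^\perp\mu\|^2).
\end{equation}
The same change of measure justifies taking expectations term by term. By \eqref{wick}, \eqref{fd} and Lemma~\ref{proj},
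\begin{equation}\label{match}
\E_\theta h_i(W)=\E_\theta g_i(V)\qquad\text{whenever }\mu\in\mathcal N_j(k).
\end{equation}

\noindent{\it Step 2: a cutoff that preserves exactness.}
Multiplying $g_i(V)-h_i(W)$ by a bounded function of $U$ keeps its null mean at zero. We use this freedom to make its conditional mean given $\bm Y$ bounded. Let
\[
K_i(x)=\E|h_i(x+\sqrt3\,\sigma_UZ)|^{4L},\qquad a_i=\I\{K_i(U)\le e^{-12Ld}\}.
\]
Given $\bm Y=y$, both $W$ and $U+\sqrt3\sigma_UZ$ have the law $N(y,(4\sigma_U^2-1)I)$. The conditional correlation between $U$ and $U+\sqrt3\sigma_UZ$ is $\{(\sigma_U^2-1)/(4\sigma_U^2-1)\}^{1/2}\le1/2$.

Put $H_i(y)=\E(|h_i(W)|^{2L}\mid\bm Y=y)$. This is finite, because the conditional law of $W$ has a bounded density with respect to $N(0,4\sigma_U^2I)$. Markov's inequality for $1/K_i(U)$ and \eqref{rev} give $\PP(a_i=1\mid y)\,H_i(y)^2\le e^{-12Ld}$. By Cauchy--Schwarz, for every $y$,
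\[
\E(a_i|h_i(W)|^L\mid y)\le\{\PP(a_i=1\mid y)H_i(y)\}^{1/2}\le e^{-3Ld}.
\]

Now choose the index from $U$. Let $\widehat\imath=(\widehat T,\widehat d\,)$, where $\widehat d=\max\{d_0,\lceil\widehat\theta_j^{\,2}/L^{3/2}\rceil\}$. There are at most $p^k\le e^{kL}$ sets $T$. Two applications of H\"older's inequality give, for every $y$,
\begin{equation}\label{small}
\E(a_{\widehat\imath}\,|h_{\widehat\imath}(W)|\mid y)
\le\sum_{d\ge d_0}e^{-3d}\sum_T\PP\{\widehat\imath=(T,d)\mid y\}^{1-1/L}
\le\sum_{d\ge d_0}e^{k-3d}\le e^{-k}.
\end{equation}
Define
\[
\phi(y)=\frac{\E\big[a_{\widehat\imath}\{g_{\widehat\imath}(V)-h_{\widehat\imath}(W)\}\mid\bm Y=y\big]}{1+e^{-k}}.
\]
This function does not depend on $\theta$, and $|\phi|\le1$ by \eqref{small}. Let $M_j$ be the rounding of $\phi(\bm Y)$. Conditioning on $U$ and using \eqref{match} shows that $\E_\theta M_j=0$ for every $k$-sparse $\theta$ with $\theta_j=0$. This is the required symmetry.

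\medskip\noindent{\it Step 3: properties (ii) and (iii).}
By \eqref{loc}, on $\mathcal E$ the index $\widehat\imath$ is one of the pairs $(T,d)$ with $\|P_T^\perp\mu\|^2\le CdL^{3/2}$. We have $\E_\theta K_i(U)=\E_\theta|h_i(W)|^{4L}$. So \eqref{hmom} and Markov's inequality give
\[
\PP_\theta(\mathcal E,\ a_{\widehat\imath}=0)\le\sum_{d\ge d_0}p^k\,n^{-cLd}\exp(12Ld+CdL^{3/2})\le e^{-k},
\]
because $L$ is of order $\log n$.

On $\mathcal E$ we also have $\widehat d\le\max\{d_0,o(\theta_j^2+k)\}$. If $|\theta_j|\ge(1+\xi)t$, then \eqref{loc} gives $|u_{\widehat T}^\top\mu|/\sigma_V\ge(1+\eta)(2\widehat d\,)^{1/2}+c\sqrt k$. Hence $a_{\widehat\imath}\,g_{\widehat\imath}(V)=1$ with probability at least $1-e^{-ck}$. With \eqref{small}, this yields $\PP_\theta(M_j=1)\ge\E_\theta\phi(\bm Y)\ge1-e^{-ck}$.

If $\theta_j=0$, then $u_{\widehat T}^\top\mu=o(\sqrt k)$ on $\mathcal E$. Hence $\PP_\theta(M_j\ne0)\le\E_\theta|g_{\widehat\imath}(V)|+e^{-k}\le e^{-ck}$. \eop

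\subsection*{S.6\quad Proof of Proposition~\ref{bgm}}

Write $\delta=\sqrt{\log n/n}$, and let $P^\perp$ project onto the orthogonal complement of the columns of $\bm X$. The mirrored fit with perturbation $\zeta=\zeta_j^{(m)}$ is a reparametrization of the regression on $(\bm X,\zeta)$. In that regression, the coefficient of $\zeta$ is $g_{jm}=\zeta^\top P^\perp\varepsilon/\|P^\perp\zeta\|^2$, and the coefficient vector of $\bm X$ is $\alpha=\widehat\beta-g_{jm}\bm X^\top\zeta/n$. Thus $\widehat\beta^\pm_{j(m)}=(\alpha_j\pm g_{jm})/2$ and $W_j^{(m)}=|\alpha_j^2-g_{jm}^2|$.

With probability tending to one, $|g_{jm}|$, $\|\bm X^\top\zeta/n\|_\infty$ and $\|\widehat\beta-\beta\|_\infty$ are $O(\delta)$ uniformly over all fits. This verifies the consistency assumption, and the other two assumptions hold by construction. On the same event, $\alpha_j=\widehat\beta_j+O(\delta^2)$, $W_j^{(m)}=O(b_n^2)$ and $1-\gamma_j=O(b_n)$. Hence, uniformly in $j$,
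\[
nM_j=M_j^0+O(nb_n^3)=M_j^0+o(1),\qquad M_j^0=n|\widehat\beta_j^2-g_{j1}^2|-n|\widehat\beta_j^2-g_{j2}^2| .
\]

Given $\bm Y$, the $M_j^0$ are independent and symmetric. The common conditional law of the $\sqrt n\,g_{jm}$ converges weakly to $N(0,2)$, in probability. So the conditional probability that $M_j^0$ falls in an interval of length $o(1)$ is $o_P(1)$, uniformly in $j$ and in the interval. The Glivenko--Cantelli theorem for independent variables now gives
\[
\sup_{\tau>0}\big|\#\{j:M_j>\tau\}-\#\{j:M_j<-\tau\}\big|=o_P(p).
\]
The window term is nonnegative, so every cutoff accepted by BGM satisfies $\#\{j:M_j<-\tau\}\le q(|\widehat{\mathcal H}_1|\vee1)$. Therefore $|\widehat{\mathcal H}_1|=o_P(p)$, while $|\mathcal H_1|=p/2$. \eop

\end{document}
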